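# Optimal One-sided Error for Any Number of Decision Problems under Asymmetric Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Asymmetric differential privacy (ADP) allows a curator to certify that a location is safe without ever issuing a wrong certificate. Takagi, Cao, and Yoshikawa proved that a decision problem whose answer is $k$ records away from changing can be certified with probability at most $1-e^{-k\epsilon}$, and they attained this bound for one count. This paper finds the corresponding bound when arbitrarily many decision problems share one privacy budget. If at most $c\ge2$ problems have margin below $k$, the optimal false-negative probability for each remaining problem is $e^{-k\epsilon/c}$, up to a factor that is below 40 and tends to 1 as $c$ grows. For $c=1$, an extra factor linear in $k$ is necessary and sufficient. Our mechanisms apply to every policy and every family of decision problems, and their guarantees do not depend on the number of problems. We also show that no online mechanism has such a guarantee, and we determine the cost of not knowing $c$.

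## 1 INTRODUCTION

A nontrivial answer published under pure differential privacy (DP) can be wrong in both directions. Takagi et al. [1] introduced ADP to remove one direction of error. Their motivating task is to announce that fewer than a given number of infected people visited a location. An announcement that is guaranteed to be correct is called a *one-sided true positive* (OTP).

Their central result concerns one decision problem. If $k$ steps are needed to change its answer, every ADP mechanism satisfies
$$\Pr[\mathrm{OTP}]\le 1-e^{-k\epsilon}.$$
The asymmetric Laplace mechanism attains this bound for a threshold on a count [1, Theorems 9 and 11]. We call $k$ the *margin*.

A risk map, however, consists of many problems, and one trajectory may affect all of them. Dividing the budget among $d$ problems gives OTP probability $1-e^{-k\epsilon/d}$. The asymmetric sparse vector technique [1, Theorem 13] pays only for alarms, but false alarms also use up its budget. With either method, the certified fraction of the map can tend to zero as $d$ grows.

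We show that this loss is avoidable. What matters is the number $c$ of *critical* problems, meaning those with margin below $k$. For $c\ge2$, the best OTP probability that can be guaranteed for every other problem, however many there are, is
$$1-\bigl(1+O(c^{-1/2})\bigr)e^{-k\epsilon/c},$$
uniformly in $k$ and $\epsilon$.

This paper makes three contributions.

- We determine the optimal false-negative probability for every $c$, $k$, and $\epsilon$, with the exact exponent and up to a constant factor (Theorem 1). The case $c=0$ contains the bound of [1].
- We prove that an online mechanism can certify at most $e^{k\epsilon}$ locations of margin $k$ in expectation (Theorem 4). Hence no retuning of the sparse vector technique gives our result.
- We give a mechanism that is not told $c$ and loses a factor of two in the exponent, which is optimal (Theorem 7). We also find the required margin for finite $d$, up to a constant factor (Theorem 8).

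### 1.1 Related Work

The closest work is [1]. Its location-monitoring algorithm handles unlimited locations when each person affects only one of them. Its later revision handles general trajectories with a sparse vector variant. Asymmetric neighboring relationships also appear in one-sided DP [2] and, implicitly, in Mangat's randomized response [3]. Under symmetric DP, sharp bounds for a single binary answer are known [4, 5]. We know of no earlier tight OTP bound for many problems.

Private representations of sparse sets and vectors have per-item error independent of the domain size [6, 7], and ADP has been applied to Bloom filters [8]. In those works, neighboring inputs differ in one element or have bounded $\ell_1$ distance. Here, one person may change all $d$ margins.

We use several known ideas. Our counting lemma combines packing [9] with the space lower bound for approximate membership [10]. Theorem 4 is a packing argument of the kind used for continual observation [11], and other separations between online and offline queries appear in [12]. The $(c+1)$-th largest count serves as a reference point in [13]. Sharing one noise variable among many counts is familiar from the sparse vector technique and from [14]. Section 5.3 uses the exponential mechanism [15] and a one-sided form of $K$-norm noise [9]. The main new step is a way to make the shared noise and the individual answers use the *same* budget. This is what gives the exact exponent.

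## 2 BACKGROUND

We first recall ADP and then describe one-sided error for several problems. Table 1 lists our notation.

| Symbol | Meaning |
|---|---|
| $q_1,\dots,q_d$ | Decision problems |
| $A\subseteq[d]$ | The output: the set of problems answered 0 |
| $k_i(D)$, $k_{(j)}(D)$ | The margin of $q_i$; the $j$-th smallest margin |
| $N_D(t)$ | The number of problems with margin below $t$ |
| $\theta$, $z_+$ | $e^{-\epsilon}$; $\max\{z,0\}$ |

Table 1: Notation.

### 2.1 Asymmetric Differential Privacy

A dataset is a tuple of $n$ records, and a record is a tuple of attributes. A policy $P$ marks each value $v$ of attribute $j$ as sensitive ($P_j(v)=1$) or non-sensitive ($P_j(v)=0$). Write $r\to r'$ if $r'_j=r_j$ whenever $P_j(r_j)=0$. This relation is reflexive and transitive. Write $D\to D'$ if $D'$ arises from $D$ by replacing one record $r$ with some $r'$ such that $r\to r'$.

**Definition 1 (ADP [1]).** *A mechanism $m$ satisfies $(P,\epsilon)$-ADP if $\Pr[m(D)\in Z]\le e^{\epsilon}\Pr[m(D')\in Z]$ for every event $Z$ whenever $D\to D'$.*

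Let $\operatorname{dist}(D,D')$ be the least number of steps from $D$ to $D'$. By transitivity, it is either infinite or equal to the number of differing records. When it is finite, iterating Definition 1 gives
$$\Pr[m(D)\in Z]\le e^{\epsilon\operatorname{dist}(D,D')}\Pr[m(D')\in Z].\tag{1}$$

ADP is preserved by post-processing. Budgets add under adaptive composition, because conditional likelihood ratios multiply. If $\ell(D)\le\ell(D')\le\ell(D)+1$ whenever $D\to D'$, then releasing $\ell(D)$ minus an exponential variable of rate $\epsilon$ satisfies $(P,\epsilon)$-ADP. This is the asymmetric Laplace mechanism [1].

### 2.2 Decision Problems

A decision problem maps datasets to $\{0,1\}$. A mechanism for $q_1,\dots,q_d$ outputs the set $A$ of problems that it answers with 0. We say that these problems are *flagged*.

The mechanism is *one-sided* if $q_i(D)=0$ implies $i\in A$ with probability 1. Every unflagged problem is then an OTP, so the OTP probability of $q_i$ is $1-\Pr[i\in A]$.

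## 3 MARGINS OF DECISION PROBLEMS

This section defines margins for arbitrary problems, shows that they behave like counts, and introduces our measure of error.

### 3.1 Definition

Let $B_i$ be the set of datasets from which some dataset with $q_i=0$ is reachable in zero or more steps. By (1), a one-sided ADP mechanism must always flag $i$ on $B_i$.

**Definition 2 (Margin).** *The margin of $q_i$ at $D$ is $k_i(D)=\min_{E\in B_i}\operatorname{dist}(E,D)$, with $\min\emptyset=\infty$.*

Applying (1) again gives the bound of [1, Theorem 9]:
$$\Pr[i\in m(D)]\ge e^{-\epsilon k_i(D)}.\tag{2}$$

**Example 1 (Locations).** Attribute $i$ equals 1 if the person visited location $i$, and only the value 1 is sensitive. Let $f_i(D)$ count the visitors, and let $q_i(D)=1$ iff $f_i(D)<T$, where $T\le n$. Then $k_i(D)=(T-f_i(D))_+$.

### 3.2 Monotonicity

**Lemma 1.** *For every policy and every decision problem, $D\to D'$ implies $k_i(D)\le k_i(D')\le k_i(D)+1$.*

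*Proof.* The second inequality follows by appending one step. For the first, take $E'\in B_i$ with $\operatorname{dist}(E',D')<\infty$. We construct a dataset $E$ one position at a time. Let $e',r,r'$ be the records of $E',D,D'$ at a position, so that $e'\to r'$ and $r\to r'$.

If $e'=r'$, put $e=r$. Otherwise, put $e_j=r_j$ when $P_j(r_j)=1$, and $e_j=e'_j$ when $P_j(r_j)=0$. In this second construction, $P_j(e_j)=0$ forces $e_j=e'_j=r'_j=r_j$.

Both constructions therefore give $e\to e'$ and $e\to r$. Thus $E\in B_i$, and $D$ is reachable from $E$. Moreover, $E$ differs from $D$ only where $E'$ differs from $D'$, so $\operatorname{dist}(E,D)\le\operatorname{dist}(E',D')$. Q.E.D.

Neighboring datasets thus have the same problems of infinite margin. These can be answered 1 at no cost, so we set them aside. All remaining margins are integers in $[0,n]$. If an algorithm needs more problems than are given, we add dummies of constant margin $n$.

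### 3.3 Optimal False-negative Probability

**Definition 3.** *Fix an integer $k\ge1$. For a mechanism $m$, let $\beta_c$ be the supremum of $\Pr[i\in m(D)]$ over all $D$ with $N_D(k)\le c$ and all $i$ with $k_i(D)\ge k$.*

*Take the infimum of $\beta_c$ over one-sided $(P,\epsilon)$-ADP mechanisms, and then the supremum over dataset sizes, policies, and families of $d$ problems. Call the result $\beta^*_d(c,k)$, and let $\beta^*(c,k)=\sup_d\beta^*_d(c,k)$.*

The condition $N_D(k)\le c$ concerns accuracy only. Privacy and one-sidedness must hold on all datasets.

## 4 THEORETICAL BOUND FOR MANY DECISION PROBLEMS

We state the main theorem and then prove its lower bounds. Section 5 supplies the matching mechanisms.

### 4.1 OTP for Any Number of Problems

Define
$$G(k)=\bigl(1+2k(1-e^{-\epsilon})\bigr)e^{-k\epsilon}.$$
For $c\ge2$, define
$$a=\frac1{\sqrt{c+1}},\qquad b=1-a,\qquad C_c=\Bigl(1+\frac1b\Bigr)^{a/b}\frac{ac}{ac-1}.\tag{3}$$
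Both factors of $C_c$ decrease in $c$. We have $C_2<40$, $C_{10}<2.2$, $C_{100}<1.21$, and $C_c=1+O(c^{-1/2})$.

**Theorem 1 (Optimal OTP in ADP).** *For every $\epsilon>0$ and every integer $k\ge1$:*

1. $\beta^*(0,k)=e^{-k\epsilon}$.
2. $G(k)/9\le\beta^*(1,k)\le G(k)$.
3. $e^{-k\epsilon/c}\le\beta^*(c,k)\le C_c\,e^{-k\epsilon/c}$ *for every $c\ge2$.*

*Proof.* For part 1, the lower bound is (2). For the upper bound, flag everything with probability $\theta^{k_{(1)}(D)}$, and otherwise flag nothing. This is one-sided. By Lemma 1, a step multiplies the first probability by at least $\theta$ and does not decrease the second, so ADP holds.

For part 2, inequality (2) gives $\theta^k\le\beta^*(1,k)$. Theorem 3 with $d\to\infty$ gives $2k(1-\theta)\theta^k\le8\beta^*(1,k)$. Adding these proves the lower bound. The upper bound is Theorem 6.

Part 3 follows from Theorem 2 with $d\to\infty$ and from Theorem 5. Q.E.D.

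### 4.2 Lower Bounds

For the rest of Section 4, we use Example 1 with $n=T=k$, and $m$ is any one-sided $(P,\epsilon)$-ADP mechanism.

For $S\subseteq[d]$ and $0\le s\le k$, let $D_{S,s}$ be the dataset in which everyone visited the locations in $S$, and exactly the first $k-s$ people visited every other location. Its margins are 0 on $S$ and $s$ elsewhere. Also,
$$\operatorname{dist}(D_{S,s},D_{\emptyset,s})\le s,\qquad \operatorname{dist}(D_{S,s},D_{S,k})\le k-s.\tag{4}$$
Let $\rho(A)=|A|/d$.

**Lemma 2.** *Let $1\le c<d$, let $S$ be a uniformly random $c$-subset of $[d]$, and let $A=m(D_{S,s})$. For every function $g\ge0$,*
$$\mathbb E\bigl[g(A)\rho(A)^{-c}\bigr]\le e^{s\epsilon}\,\mathbb E\bigl[g(m(D_{\emptyset,s}))\bigr].$$

*Proof.* One-sidedness forces $S\subseteq A$. By (1) and (4), every fixed set $A_0$ satisfies
$$\Pr[A=A_0]\le\frac{\binom{|A_0|}{c}}{\binom dc}\,e^{s\epsilon}\Pr[m(D_{\emptyset,s})=A_0].$$
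The ratio of binomial coefficients is at most $\rho(A_0)^c$. Multiply by $g(A_0)\rho(A_0)^{-c}$ and sum over nonempty $A_0$. Q.E.D.

**Theorem 2.** *For $1\le c<d$,*
$$\beta_0\,(\beta_c+c/d)^{c-1}\ge e^{-k\epsilon}.\tag{5}$$
*In particular, $\beta_c\ge e^{-k\epsilon/c}-c/d$.*

*Proof.* Lemma 2 with $s=k$ and $g=\rho$ gives $\mathbb E[\rho(A)^{1-c}]\le e^{k\epsilon}\beta_0$. We also have $\mathbb E[\rho(A)]\le\beta_c+c/d$. Since $z\mapsto z^{1-c}$ is convex and nonincreasing, Jensen's inequality gives (5). The last claim follows from $\beta_0\le\beta_c+c/d$. Q.E.D.

Inequality (5) also shows that the bound of [1] cannot be attained for free. A mechanism with $\beta_0=e^{-k\epsilon}$ must have $\beta_2\ge1-2/d$.

**Theorem 3.** *For $d\ge2$, we have $\beta_1\ge\frac14(k+1)(1-\theta)\theta^k-1/d$.*

*Proof.* Let $S$ be a uniformly random singleton, and fix $s\in\{0,\dots,k\}$. By Lemma 2 with $g=1$ and Markov's inequality, $\rho(m(D_{S,s}))\ge\theta^s/2$ with probability at least $1/2$.

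Put $R=\rho(m(D_{S,k}))$. By (1) and (4), $\Pr[R\ge\theta^s/2]\ge\theta^{k-s}/2$. Multiplying by $\theta^s$ and summing over $s$ gives
$$\frac{(k+1)\theta^k}{2}\le\mathbb E\sum_{s:\,\theta^s\le2R}\theta^s\le\frac{2\,\mathbb E[R]}{1-\theta}\le\frac{2(\beta_1+1/d)}{1-\theta}.$$
Q.E.D.

### 4.3 OTP in Online Mechanisms

Call $m$ *online* if, for every $j$, the distribution of its first $j$ answers depends on the dataset only through $f_1,\dots,f_j$. The asymmetric sparse vector technique is online. Locations left unanswered after it aborts count as flagged.

**Theorem 4.** *On $D_{\emptyset,k}$, an online mechanism produces at most $e^{k\epsilon}$ OTPs in expectation. Hence $\beta_0\ge1-e^{k\epsilon}/d$.*

*Proof.* Let $Z_j$ be the event that $j$ is the largest unflagged index, and let $D_j=D_{\{j+1,\dots,d\},k}$. The online property, one-sidedness, and (1) give, in turn,
$$\Pr[j\notin m(D_{\emptyset,k})]=\Pr[j\notin m(D_j)]=\Pr[m(D_j)\in Z_j]\le e^{k\epsilon}\Pr[m(D_{\emptyset,k})\in Z_j].$$
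The events $Z_j$ are disjoint, so summing over $j$ proves the claim. Q.E.D.

## 5 MECHANISMS

We return to arbitrary policies and problems. We treat $c\ge2$ first, then $c=1$, and finally unknown $c$ and finite $d$. The mechanisms access the dataset only through its margins. These are immediate for threshold counts, although they may be expensive to compute for other problems.

### 5.1 Shared Level Mechanism

Algorithm 1 draws one noisy level $t$. All but at most $c$ problems are then flagged with a probability that depends only on $t$, so their false alarms cost no further privacy.

The remaining problems are handled through their gaps from the $(c+1)$-th smallest margin. When that margin rises, the level becomes more costly to release, but the gaps have less room to shrink. The two effects cancel.

**Algorithm 1** (Shared level mechanism). Input: $D$, $\epsilon$, and $c\ge2$.

1. Take $a,b$ from (3), and put $\tau=b^{-1}\ln(1+1/b)$.
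2. Put $x_i=\epsilon k_i(D)/c$, $\;h=\epsilon k_{(c+1)}(D)/c$, and $g_i=(h-x_i)_+$.
3. Draw $\xi$ from the exponential distribution of rate $ac$, and put $t=h-\xi$.
4. Flag each $i$ independently with probability $e^{-\varphi_i}$, where
$$\varphi_i=b\min\{x_i,t_+,\tau\}+(t-g_i-\tau)_+.\tag{6}$$

Given the margins, the algorithm uses $O(d)$ operations. It does not take $k$ as an input.

**Theorem 5.** *Algorithm 1 is one-sided and satisfies $(P,\epsilon)$-ADP. For every $D$ and $i$,*
$$\Pr[i\in A]\le C_c\exp\Bigl(-\frac\epsilon c\min\{k_i(D),k_{(c+1)}(D)\}\Bigr).$$
*In particular, $\beta_c\le C_ce^{-k\epsilon/c}$ for all $k$ simultaneously.*

*Proof.* Define $\psi(z)=b\min\{z_+,\tau\}+(z-\tau)_+$. This function is nondecreasing and 1-Lipschitz, and $\psi(z)\ge z-a\tau$. Since $t\le h$, we have $t-g_i\le\min\{t,x_i\}$. Consequently,
$$\psi(t-g_i)\le\varphi_i\le\psi(t).\tag{7}$$
In particular, $\varphi_i=\psi(t)$ whenever $x_i\ge h$.

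*Accuracy.* If $q_i(D)=0$, then $x_i=0$ and $t-g_i\le0$. Hence $\varphi_i=0$, and $i$ is always flagged. In general, (7) gives $\varphi_i\ge\min\{x_i,h\}-\xi-a\tau$. The stated bound follows because $e^{a\tau}\,\mathbb E[e^{\xi}]=C_c$.

*Privacy.* We prove ADP for the pair $(t,A)$. Let $D\to D'$, use primes for quantities computed from $D'$, and put $\eta=\epsilon/c$. Lemma 1 gives $x_i\le x'_i\le x_i+\eta$. Therefore $h'=h+s$ for some $s\in[0,\eta]$.

Fix $t\le h$, since other levels have density zero under $D$. The ratio of the densities of $t$ under $D$ and $D'$ is $e^{acs}$. Given $t$, let $L_i$ be the largest log-likelihood ratio of $D$ to $D'$ over the possible answers to problem $i$. If $\varphi'_i=\varphi_i$, then $L_i=0$.

Let $S$ and $S'$ be the indices of the $c$ smallest margins in $D$ and $D'$, with ties broken arbitrarily. By (7), $\varphi'_i>\varphi_i$ is possible only for $i\in S$, and $\varphi'_i<\varphi_i$ only for $i\in S'$. There are three cases.

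**Case 1: $\varphi'_i<\varphi_i$.** The first term of (6) cannot decrease, so the second term does. Hence $t-g_i>\tau$. This implies $t>\tau$ and $x'_i\ge x_i>\tau$, so the first term equals $b\tau$ on both datasets. Since $g'_i\le g_i+s$,
$$b\tau\le\varphi'_i<\varphi_i\le\varphi'_i+s.$$
For $\varphi\ge b\tau$, the derivative of $\ln(1-e^{-\varphi})$ is $1/(e^\varphi-1)\le b$. Thus $L_i\le bs$.

**Case 2: $\varphi'_i>\varphi_i$ and $i\in S\setminus S'$.** Here $x'_i\ge h'$, so $g_i=h-x_i\le\eta-s$. By (7),
$$L_i=\varphi'_i-\varphi_i\le\psi(t)-\psi(t-g_i)\le\eta-s.$$

**Case 3: $\varphi'_i>\varphi_i$ and $i\in S\cap S'$.** Here $g_i=h-x_i$ and $g'_i=h'-x'_i$, so
$$t-g'_i\le t-g_i+\eta-s.\tag{8}$$
Write the increase in the first term of (6) as $bw$, where $0\le w\le\eta$. We claim that the second term increases by at most $(\eta-w-s)_+$.

If $w=0$, this follows from (8). If $w>0$, then $\min\{x_i,t_+,\tau\}=x_i$ and $x_i+w\le\tau$. Using (8) and $t-g_i\le x_i$, we get $t-g'_i-\tau\le\eta-w-s$, which proves the claim. Therefore
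$$L_i\le bw+(\eta-w-s)_+\le\max\{b\eta,\eta-s\}\le\eta-as.$$

We now add the losses. Since $bs\le\eta-as$, each index in $S\cap S'$ contributes at most $\eta-as$. The sets $S\setminus S'$ and $S'\setminus S$ have equal size, so we pair their elements. Each pair contributes at most $(\eta-s)+bs=\eta-as$. All other indices contribute zero. The total log-likelihood ratio is therefore at most
$$acs+c(\eta-as)=\epsilon.$$
Q.E.D.

### 5.2 One Critical Problem

The accuracy proof above needs $ac>1$, which fails for $c=1$. For this case, we draw the level jointly with the answer to the problem of smallest margin.

Put $\gamma_0=1$ and $\gamma_t=1-\theta$ for $t\ge1$. For every integer $v\ge0$,
$$\sum_{t=0}^v\gamma_t\theta^{v-t}=1.\tag{9}$$
For integers $u,t\ge0$, define
$$y(u)=1-\bigl(1+u(1-\theta)\bigr)\theta^u,\qquad 
\nu(u,t)=\begin{cases}1-\theta^t&(t\le u),\\ y(u)&(t>u).\end{cases}$$
We have $y(0)=0$, $\;y(u+1)-y(u)=(u+1)(1-\theta)^2\theta^u$, and $y(u)\le1-\theta^u$. Hence $\nu(u,t)$ lies in $[0,1]$ and is nondecreasing in $u$.

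**Algorithm 2** (One critical problem). Input: $D$ and $\epsilon$.

1. Let $j$ be an index of smallest margin. Put $u=k_{(1)}(D)$ and $h=k_{(2)}(D)$.
2. Draw $t\in\{0,\dots,h\}$ and the answer to $j$ according to
$$\Pr[t,\ j\in A]=\gamma_t\theta^{\max\{u,h-t\}},\qquad \Pr[t,\ j\notin A]=\gamma_t\theta^{h-t}\nu(u,t).\tag{10}$$
3. Flag every other problem independently with probability $\theta^t$.

**Theorem 6.** *Algorithm 2 is one-sided, satisfies $(P,\epsilon)$-ADP, and has $\beta_1\le G(k)$ for all $k$ simultaneously.*

*Proof.* We first check that (10) is a distribution. Splitting at $t=h-u$ and using (9), the first expression sums to $\theta^u+u(1-\theta)\theta^u=1-y(u)$. Splitting at $t=u$, the second sums to $\theta^{h-u}y(u)+(1-\theta^{h-u})y(u)=y(u)$.

*Accuracy.* If $u=0$, then $j$ is always flagged. If a second margin is zero, then $t=0$ and everything is flagged. Thus the mechanism is one-sided.

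Problem $j$ is flagged with probability $1-y(u)\le G(u)$. Since $\nu(u,0)=0$, every other problem is flagged with probability
$$\mathbb E[\theta^t]\le\sum_{t=0}^h\gamma_t\theta^h+\sum_{t=1}^h\gamma_t\theta^h=G(h).$$
The function $G$ is log-concave with $G(0)=1$, so $\min\{1,G\}$ is nonincreasing. If $N_D(k)\le1$, then $h\ge k$. Hence every problem of margin at least $k$ is flagged with probability at most $G(k)$.

*Privacy.* If $u=h$, then (10) flags $j$ with conditional probability $\theta^t$, like every other problem. The output distribution therefore does not depend on how ties are broken.

Let $D\to D'$. Some index has smallest margin in both datasets. Indeed, by Lemma 1, any minimizer for $D'$ works if $u'=u$, and any minimizer for $D$ works if $u'=u+1$. Use this index as $j$ for both. Each of $u$ and $h$ increases by 0 or 1, and $\nu$ is nondecreasing in $u$. Each probability in (10) under $D'$ is thus at least $\theta$ times its value under $D$. Step 3 depends only on $t$. Q.E.D.

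### 5.3 Filtering at a Prescribed Rate

Our last two results use the following component.

**Algorithm 3** (Filter). Input: $D$, a budget $\epsilon'$, a target margin $k$, and a rate $p\in(0,1]$.

1. Put $w_0=1$ and $w_t=e^{\epsilon't}-e^{\epsilon'(t-1)}$ for $1\le t\le k$.
2. Draw $t\in\{0,\dots,k\}$ with probability $w_tp^{N_D(t)}/F(D)$, where $F(D)$ is the normalizing sum.
3. If $t=0$, flag everything. Otherwise, flag every problem with margin below $t$, and flag each remaining problem independently with probability $p$.

**Lemma 3.** *Algorithm 3 is one-sided and satisfies $(P,\epsilon')$-ADP. For every $v\in\{0,\dots,k\}$,*
$$\Pr[t=0]\le e^{-\epsilon'v}p^{-N_D(v)}.$$
*A problem with margin at least $k$ is flagged with probability at most $p+\Pr[t=0]$.*

*Proof.* One-sidedness and the last claim follow from Step 3. Since $N_D(0)=0$, we have $\Pr[t=0]=1/F(D)$. The displayed bound then follows from
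$$F(D)\ge p^{N_D(v)}\sum_{t\le v}w_t=p^{N_D(v)}e^{\epsilon'v}.$$

For $t\ge1$, the probability of $(t,A)$ is
$$\frac{w_t\,p^{|A|}(1-p)^{d-|A|}}{F(D)}\cdot\mathbf 1\bigl[\{i:k_i(D)<t\}\subseteq A\bigr].$$
When $D\to D'$, the indicator cannot decrease. It therefore suffices to show $F(D')\le e^{\epsilon'}F(D)$. Lemma 1 gives $N_{D'}(t)\ge N_D(t-1)$. Also, $w_0+w_1=e^{\epsilon'}w_0$, and $w_t=e^{\epsilon'}w_{t-1}$ for $t\ge2$. Hence
$$F(D')\le w_0+w_1+\sum_{t=2}^kw_tp^{N_D(t-1)}\le e^{\epsilon'}F(D).$$
Q.E.D.

#### 5.3.1 An Unknown Number of Critical Problems

**Theorem 7.** *For each $k$, there is a single one-sided $(P,\epsilon)$-ADP mechanism such that, for all $c\ge0$,*
$$\beta_c\le2(1+z_c)e^{-z_c},\qquad z_c=\frac{k\epsilon}{2(c+1)}.$$
*The factor $1/2$ is optimal. For fixed $\epsilon$ and $\kappa>1/2$, no family of such mechanisms satisfies $\beta_c\le e^{-\kappa k\epsilon/(c+1)+o(k)}$ for every fixed $c$, uniformly in $d$, as $k\to\infty$.*

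*Proof.* Let
$$\ell(D)=\max_{j\in[d]}\frac{\min\{k_{(j)}(D),k\}}{j}.$$
By Lemma 1, a step increases $\ell$ by an amount in $[0,1]$. Draw $\xi$ from the exponential distribution of rate $\epsilon/2$, and put $p=\exp(-\frac\epsilon2(\ell(D)-\xi)_+)$. Run Algorithm 3 with this $p$ and with $\epsilon'=\epsilon/2$. The result is one-sided, and composition gives $(P,\epsilon)$-ADP.

Let $j$ attain the maximum, and put $v=\min\{k_{(j)}(D),k\}=j\ell(D)$. Then $N_D(v)\le j-1$ and $e^{-\epsilon v/2}\le p^j$. Lemma 3 gives $\Pr[t=0\mid p]\le p$. A problem with margin at least $k$ is thus flagged with probability at most $2\,\mathbb E[p]$. With $z=\epsilon\ell(D)/2$,
$$\mathbb E[p]=\int_0^ze^{-x}e^{-(z-x)}dx+e^{-z}=(1+z)e^{-z}.$$
This expression decreases in $z$. If such a problem exists and $N_D(k)\le c$, then taking $j=N_D(k)+1$ in the definition of $\ell$ shows that $z\ge z_c$. This proves the upper bound.

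For optimality, insert the supposed bounds on $\beta_0$ and $\beta_c$ into (5). Letting $d\to\infty$ and then $k\to\infty$ gives $\kappa+\kappa\frac{c-1}{c+1}\le1$. Letting $c\to\infty$ gives $\kappa\le1/2$. Q.E.D.

#### 5.3.2 A Finite Number of Problems

**Theorem 8.** *Let $1\le c\le d/4$ and $0<\beta\le1/4$. The least $k$ with $\beta^*_d(c,k)\le\beta$ is $\Theta(\lceil\Lambda/\epsilon\rceil)$, with absolute constants, where*
$$\Lambda=\ln\frac1\beta+c\ln\min\Bigl\{\frac1\beta,\frac dc\Bigr\}.$$

*Proof.* Put $\mu=\min\{1/\beta,d/c\}\ge4$. Inequality (2) requires $k\epsilon\ge\ln(1/\beta)$. Theorem 2 requires $k\epsilon\ge c\ln(\mu/2)\ge\frac c2\ln\mu$. Hence $k\epsilon\ge\Lambda/3$.

For the upper bound, suppose first that $1/\beta\le d/c$. Run Algorithm 3 with $\epsilon'=\epsilon$ and $p=\beta/2$. By Lemma 3, $k\epsilon\ge(c+1)\ln(2/\beta)$ suffices.

Otherwise, run Algorithm 3 with $\epsilon'=\epsilon/2$ and $p=c/d$. If its output $A$ is nonempty, draw $\lambda\in[0,\infty)^A$ with density proportional to $\exp(-\frac\epsilon2\max_i\lambda_i)$. Unflag every $i\in A$ with $k_i(D)-\lambda_i>0$. Problems of margin zero remain flagged.

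By Lemma 1, a step can only enlarge the support of $(k_i(D)-\lambda_i)_{i\in A}$, and it lowers the density by a factor of at most $e^{\epsilon/2}$. The two stages together therefore satisfy $(P,\epsilon)$-ADP.

The variable $\max_i\lambda_i$ has the Gamma distribution with shape $|A|$ and rate $\epsilon/2$. Markov's inequality for $\exp(\frac\epsilon4\max_i\lambda_i)$ gives $\Pr[\max_i\lambda_i\ge k\mid A]\le2^{|A|}e^{-k\epsilon/4}$. If $N_D(k)\le c$, then $\mathbb E[2^{|A|}\mid t]\le2^c(1+c/d)^d\le(2e)^c$ for every $t\ge1$. Thus
$$\beta_c\le(d/c)^ce^{-k\epsilon/2}+(2e)^ce^{-k\epsilon/4}.$$
This is at most $\beta$ once $k\epsilon$ exceeds a sufficiently large constant multiple of $\Lambda$. Q.E.D.

## 6 NUMERICAL COMPARISON

We illustrate the bounds on Example 1. The figures below are evaluations of formulas, not simulations. Take $d=10^6$ locations. The first $c=100$ are unsafe, and all others have margin $k$, where $k\epsilon=500$.

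The asymmetric Laplace mechanism with budget $\epsilon/d$ per location has false-negative probability $e^{-500/d}$.

The asymmetric sparse vector technique with cutoff $c'\le100$ aborts before reaching a safe location. With $c'>100$, it raises an alarm at each safe location it reaches with probability $e^{-500/c'}$. Its expected number of OTPs is therefore at most $c'(e^{500/c'}-1)\le100(e^5-1)$.

| Mechanism | Expected false-negative ratio |
|---|---|
| Asymmetric Laplace with a divided budget [1] | $>0.999$ |
| Asymmetric sparse vector with any cutoff [1] | $>0.985$ |
| Algorithm 1 | $<0.0082$ |

Table 2: One million locations, of which 100 are unsafe.

By Theorem 2, every one-sided ADP mechanism has $\beta_{100}>0.0066$ at these parameters.

## 7 CONCLUSION

We extended the OTP bound of Takagi et al. from one decision problem to arbitrarily many, and we gave matching mechanisms for every policy. The optimal false-negative probability is governed by the number of critical problems, and attaining it requires an offline mechanism. Two questions remain open: the exact leading constant for fixed $c\ge1$, and the corresponding bound when ADP is relaxed by an additive $\delta$.
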